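\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Memories that can be retrieved but not reconstructed\\
in Hebbian networks with low coding level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a neural network can retrieve its memories, must its connectivity reveal
them? We show that it need not. We study $N$ neurons that store independent
random patterns through a noisy Hebbian rule with a monotone non-linearity,
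such as a rectifier. The coding level $\rho$ tends to zero more slowly than any
power of $N$, and the patterns carry $R$ nats per pair of neurons. We prove that
reconstruction has an all-or-nothing transition when $R$ reaches the mutual
information between a Gaussian Hebbian input and the weight it produces. Below
this load, a posterior sample recovers almost all patterns almost exactly. Above
it, no estimator attains a non-vanishing overlap with a typical pattern,
whatever its running time. Retrieval from nearby cues is instead governed by
the squared correlation of the same two variables. For rectified synapses with
any connection probability up to $1/2$ and strong enough noise, the retrieval
threshold is the larger one. Between the two thresholds, almost every memory
has an attractor with a basin, yet it cannot be found from the wiring diagram.
\end{abstract}

\section*{Introduction}

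There are two ways of getting a memory out of a recurrent network. The network
can \emph{retrieve} it, by relaxing towards it from a cue. An observer who has
measured all the synaptic weights can try to \emph{reconstruct} it. Goldt,
Krzakala, Zdeborov\'a and Brunel~\cite{goldt} formulated the second task as
Bayesian inference in a Hebbian network with noisy, rectified synapses. They
analysed it for a bounded number of patterns, and they stressed that it differs
from retrieval.

Here we ask whether one task implies the other: \emph{does a working memory
network always give its contents away?} One might expect so. The dynamics uses
nothing but the weights and a cue, and an observer with unlimited computing
power can try every cue. We show that the answer is no, by finding the capacity
of both tasks at low coding level. The main difficulty is reconstruction. Near
capacity there are more patterns than neurons, and low-rank methods do not
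apply.

\subsection*{The task: Comparing retrieval with reconstruction}

\subsubsection*{The network model}

The network has $N$ neurons $s_i\in\{0,1\}$ and symmetric weights $J_{ij}$.
Neurons are updated one at a time, in any order that visits each of them
infinitely often:
\begin{equation}\label{eq:dyn}
 s_i\leftarrow\one\{h_i(s)>\theta\},\qquad
 h_i(s)=\sum_{j}\tilde J_{ij}s_j,\qquad
 \tilde J_{ij}=J_{ij}-\E J_{ij},\quad \tilde J_{ii}=0 .
\end{equation}
Subtracting the mean weight models uniform inhibition.

The $P$ patterns are the rows $x_\mu$ of a matrix $X\in\{0,1\}^{P\times N}$
with independent Bernoulli$(\rho)$ entries. The column $u_i$ is the tuning
curve of neuron $i$. We identify binary vectors and matrices with their
supports.

\subsubsection*{The learning rule}

Put $\xi_{\mu i}=(X_{\mu i}-\rho)/\sqrt{\rho(1-\rho)}$. For $i<j$, let
\begin{equation}\label{eq:J}
 W_{ij}=\frac1{\sqrt P}\sum_{\mu}\xi_{\mu i}\xi_{\mu j},\qquad
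 J_{ij}=\Phi(W_{ij}-\tau+\zeta_{ij}),
\end{equation}
where the $\zeta_{ij}$ are independent $\mathcal N(0,\nu^2)$ variables. The
parameters $\tau$ and $\nu>0$ are fixed. So is the function $\Phi$, which is
non-decreasing and non-constant, with $\sup_z[\Phi(z+1)-\Phi(z)]<\infty$. For
$\Phi(z)=\max(0,z)$, this is the rectified Hopfield model of~\cite{goldt} with
its low coding level prior. We have only chosen units in which the Hebbian term
has variance one.

\paragraph{The scaling.} Write $L=\log(1/\rho)$, $k=\rho N$ and $K=\rho P$. A
pattern has about $k$ active neurons, and a neuron is active in about $K$
patterns. Throughout the paper, $N\to\infty$ with
\begin{equation}\label{eq:regime}
 \rho\to0,\qquad \rho=N^{-o(1)},\qquad 2KL/N\to R\in(0,\infty).
\end{equation}
The entropy of the patterns is then $H(X)\sim R\binom N2$, so the \emph{load}
$R$ is measured in nats per pair of neurons. Since $\rho$ may vanish arbitrarily
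slowly, \eqref{eq:regime} covers the usual sparse coding limit, in which
$N\to\infty$ first at fixed $\rho$ and $P/N=R/(2\rho L)$, and then $\rho\to0$.

\subsection*{Earlier work and our approach}

Retrieval at low coding level is well understood in statistical physics.
Tsodyks and Feigel'man~\cite{tf} found the capacity $R=1$ for noiseless linear
synapses. Sompolinsky~\cite{somp} treated non-linear synapses as a source of
extra noise, and Feng and Brunel~\cite{feng} used this to obtain $R=2/\pi$ for
clipped synapses. Our retrieval threshold is the one these calculations
predict. We prove it because the comparison needs it.

For reconstruction, the rank-one theory is well developed. Its state evolution
shows a factor of two between the spinodal and the information-theoretic
threshold of a very sparse spike~\cite{lesieur}, which is the closest precursor
of our separation. All-or-nothing transitions were proved for one sparse spike
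in~\cite{bmr,nwz}, and the rank-one formula for the mutual information extends
to slowly growing rank~\cite{bkr}. At extensive rank, exact results concern the
denoising of rotationally invariant signals~\cite{pbm}; see~\cite{he} for recent
work on non-Gaussian noise. Camilli and M\'ezard~\cite{cm} analysed a
sub-optimal factorisation scheme with the replica method. Barbier, Camilli, Ko
and Okajima~\cite{bcko} conjectured a transition between a phase in which the
factors look Gaussian and one in which they can be recovered. They proved that
the first phase must end for discrete priors. We know of no published proof that
locates such a transition. Theorem~\ref{thm:rec} does so in the
regime~\eqref{eq:regime}, at every noise level and for all the
rules~\eqref{eq:J}.

The threshold has the same form as for sparse superposition codes~\cite{bj}.
Those codes have a known random dictionary over which one can average, and a
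Hebbian network does not. We therefore borrow a strategy from work on
Reed--Muller codes, where symmetry and nesting force a sharp transition and
conservation of information locates it~\cite{kudekar,rp,as}. We also use the
hypercontractive argument of Kahn, Kalai and Linial~\cite{kkl}, the invariance
principle~\cite{moo}, Lindeberg's method~\cite{chatterjee}, and decorrelation by
conditioning~\cite{montanari,rt}.

\section*{Results}

Both capacities are properties of a single synapse. Let $G\sim\mathcal N(0,1)$
and $\zeta\sim\mathcal N(0,\nu^2)$ be independent, and define
\begin{equation}
 Y=\Phi(G-\tau+\zeta),\qquad \cI=I(G;Y),\qquad
 \cC=\operatorname{corr}(G,Y)^2 .
\end{equation}
Both numbers are positive and finite. All proofs are given in \emph{Methods}.

\subsection*{Reconstructing the patterns}

\begin{theorem}\label{thm:rec}
Under~\eqref{eq:J} and~\eqref{eq:regime}, the following hold.
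\begin{enumerate}
\item[(a)] $I(X;J)/\binom N2\to\min(R,\cI)$.
\item[(b)] If $R<\cI$ and $X'$ is a sample from the posterior law of $X$ given
$J$, then
\[
 \E\min_{\sigma}\frac1{Pk}\sum_\mu|x_{\sigma(\mu)}\triangle x'_\mu|\to0,
\]
where $\sigma$ ranges over the permutations of the patterns.
\item[(c)] If $R>\cI$, let $\mathcal L$ be any list computed from $J$, possibly
at random, of $e^{o(kL)}$ sets of $O(k)$ neurons each. Then
\[
 \E\,\frac1{Pk}\sum_\mu\max_{S\in\mathcal L}|S\cap x_\mu|\to0 .
\]
\end{enumerate}
\end{theorem}

Part (b) says that the Hebbian rule is as good a code as a random Gaussian
codebook. Part (c) goes well beyond a counting bound, which would still allow a
fraction $\cI/R$ of the patterns to be recovered. The lists it rules out may be
far longer than any polynomial in $N$.

\paragraph{Idea of the proof.} Consider the largest subset of the active entries
of $X$ that $J$ determines up to $o(N^2)$ nats. We show that it contains almost
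all of them or almost none. In the second case, the weights of each new neuron
look as if they came from independent Gaussian inputs. Each synapse then carries
$\cI$ nats about $X$, which is impossible if $R<\cI$. The first case is
impossible if $R>\cI$. Small conditional entropy still leaves room for a few
unrelated solutions, so (b) needs one more step. We show that the tuning curves
of two solutions are related by a nearly orthogonal matrix, and that sparsity
forces this matrix to be close to a permutation.

\subsection*{Retrieving the patterns}

\begin{theorem}\label{thm:ret}
Assume~\eqref{eq:J} and~\eqref{eq:regime}, with $R\ne\cC$. There is $\delta>0$
such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $R<\cC$ then, for a suitable deterministic $\theta=\theta_N$,
every trajectory of~\eqref{eq:dyn} that starts within Hamming distance
$\delta k$ of $x_1$ reaches a fixed point within distance $o(k)$ of $x_1$.
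\item[(b)] If $R>\cC$, no state within distance $\delta k$ of $x_1$ is a fixed
point for any $\theta$.
\end{enumerate}
By symmetry, the same holds for all but $o(P)$ of the patterns.
\end{theorem}

\subsection*{Retrieval without reconstruction}

Whenever $\cI<R<\cC$, the network retrieves almost all of its memories, while no
observer can reconstruct a positive fraction of them. For linear synapses,
\[
 \cI=\tfrac12\log(1+\nu^{-2}),\qquad \cC=(1+\nu^2)^{-1},
\]
and the interval is non-empty once $\nu$ exceeds about $0.505$. At $\nu=1$ it is
$\frac12\log2<R<\frac12$. As the noise grows, $\cC/\cI$ tends to $2$.

Rectification works against this gap. A neuron can only add up its weights,
whereas an observer can first transform them. The next result shows that the
resulting loss approaches a factor of two in very sparsely connected networks,
but never reaches it.

\begin{theorem}\label{thm:relu}
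Let $\Phi(z)=\max(0,z)$. Fix the connection probability
$p=\Pr(Y>0)\in(0,\frac12]$. Equivalently, set $\tau=t\sqrt{1+\nu^2}$, where
$\Pr(G>t)=p$. Let $\eta$ and $v$ be the mean and variance of $G-t$ given $G>t$.
Then
\begin{equation}\label{eq:ratio}
 \lim_{\nu\to\infty}\frac{\cC}{\cI}=\frac{2}{1+\chi},\qquad
 \chi=\frac{v\,(t+p\eta)^2}{1-p}<1 .
\end{equation}
Hence $\cI<\cC$ for all sufficiently large $\nu$. For all sufficiently small
$\nu$, we have $\cI>\cC$.
\end{theorem}

The limit in~\eqref{eq:ratio} is about $1.79$ at $p=\frac12$ and tends to $1$ as
$p\to0$. For every $p\le\frac12$, neither task implies the other. With precise
synapses, an observer can read memories that the network has lost. With noisy
synapses, the network can use memories that no observer can read.

\section*{Discussion}

We have found the capacities of reconstruction and retrieval in the same
network, and shown that either can be the larger one.

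\paragraph{The role of the cue.} For $\cI<R<\cC$, the retrievable patterns carry
more entropy than the synapses transmit. There is no contradiction, because the
cue supplies information too. An observer who lists all fixed points does find
the memories among them. By Theorem~\ref{thm:rec}(c), however, no rule can cut
this list down to $e^{o(kL)}$ entries without losing almost all the memories.

\paragraph{Reconstruction from the dynamics.} Goldt et al.~\cite{goldt} expected
that restarting the dynamics from random states would fail at low coding level.
For $R>\cI$, Theorem~\ref{thm:rec}(c) proves this for $e^{o(kL)}$ restarts, even
if the initial states are chosen using $J$.

\paragraph{Limitations.} We give no efficient algorithm below $\cI$. Our results
are asymptotic, and we give no rate of convergence. For retrieval, corrections
are expected to decay only logarithmically in $\rho$~\cite{feng}. The proofs do
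not cover a fixed coding level, a polynomially small one, or $\nu=0$. For the
rectifier, we have not shown that $\cI$ and $\cC$ cross only once as $\nu$
varies.

\section*{Methods}

\subsection*{Notation and standard estimates}

Constants $C,c>0$ do not depend on $N$. We write $[m]=\{1,\dots,m\}$, ignore
rounding, and abbreviate ``with probability tending to one'' to w.h.p.
By~\eqref{eq:regime},
\[
 K\asymp N/L,\qquad P\asymp N/(\rho L),\qquad \rho K\asymp k/L,\qquad
 NK=Pk=o(N^2).
\]
We extend the network to $2N$ neurons, keeping $P$ and $\rho$. For a set $A$ of
neurons, $X_A$, $\zeta_A$ and $J_A$ refer to the sub-network on $A$.

Each of the following holds with probability $1-N^{-\omega(1)}$.
\begin{enumerate}
\item[(P1)] For a given $A$ with $|A|\ge cN$, every pattern has
$|x_\mu\cap A|=(1+o(1))\rho|A|$.
\item[(P2)] A given set of $s$ rows of $\xi$ has squared operator norm at most
$C(N+s)$.
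\item[(P3)] Every set of at most $4k$ neurons meets at most $8L^2$ patterns in
more than $k/L^2$ neurons.
\end{enumerate}
Here (P1) is Chernoff's bound. For (P2), a matrix with $n$ rows and columns in
total, whose entries are independent, centred, of unit variance and bounded by
$b$, has norm above $C\sqrt n+t$ with probability at most
$ne^{-ct^2/b^2}$~\cite{bvh}. For (P3), Chernoff's bound shows that any two
patterns share at most $4\rho k$ neurons. By inclusion--exclusion, $8L^2$ large
intersections would then cover at least $8k-128L^4\rho k>4k$ neurons. Events of
probability $N^{-\omega(1)}$ can be ignored in expectations of polynomially
bounded quantities, and we ignore them there.

A \emph{quantisation} $\bar Y$ records which of finitely many intervals contains
$Y$. For each $\varepsilon>0$, there is one with
$I(G;\bar Y)\ge\cI-\varepsilon$. Applying it to every weight gives $\bar J$, and
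\begin{equation}\label{eq:upper}
 I(X_A;J_A)\le\tbinom{|A|}2\cI+o(N^2),\qquad
 I(X_A;J_A\mid\bar J_A)\le2\varepsilon N^2+o(N^2).
\end{equation}
To see this, let $Q_w$ be the law of $Y$ given $G=w$, let $Q$ be the law of $Y$,
and use bars for $\bar Y$. The weights are independent given $X$. Per synapse,
the two quantities are therefore at most $\E\KL(Q_{W_{12}}\|Q)$ and
$\E[\KL(Q_{W_{12}}\|Q)-\KL(\bar Q_{W_{12}}\|\bar Q)]$. Both divergences are at
most $C(1+w^2)$ by data processing. They are continuous in $w$, because the
density of $\mathcal N(w,\nu^2)$ relative to $\mathcal N(0,1+\nu^2)$ is bounded
and depends continuously on $w$ in the supremum norm. Finally, $W_{12}$ has
variance one and converges in law to $G$. This proves~\eqref{eq:upper}.

As $\Phi$ is monotone, $\bar J_{ij}$ is a step function of $W_{ij}+\zeta_{ij}$,
which has a bounded density. So for two coupled networks, Fano's inequality
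gives
\begin{equation}\label{eq:close}
 H(\bar J'_A\mid\bar J_A)=o(N^2)
\end{equation}
whenever $(W'_{ij}+\zeta'_{ij})-(W_{ij}+\zeta_{ij})\to0$ in probability,
uniformly in $i\ne j$.

\subsection*{A zero--one law}

In this subsection and the next two, limits and $o(\cdot)$ are taken along a
fixed non-principal ultrafilter on the values of $N$, so that all bounded
sequences converge. The final conclusions do not depend on the ultrafilter, and
therefore hold as ordinary limits.

Let $A=[aN]$ with $0<a<2$. We view $X_A$ as a set of pairs $(\mu,i)$, of
expected size $aNK$. Consider a sequence of sets $T\subseteq X_A$ that are
functions of $(X_A,\zeta_A)$ and of independent randomness $\omega$. Call $T$
\emph{legible} if
\[
 H(T\mid J_A,\omega)=o(N^2).
\]
Note that specifying a subset of a known set of expected size $O(NK)$ costs only
$O(NK)=o(N^2)$ nats.

Let $d(a)$ be the supremum of $\lim\E|T|/(aNK)$ over legible sets that do not use
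$\omega$. By a diagonal argument, some legible set $T_A$ attains it. Then
\begin{equation}\label{eq:max}
 \E|T\setminus T_A|=o(NK)\quad\text{for every legible }T.
\end{equation}
Otherwise, since $\E[\,|T|\mid\omega]\le aNK$, Markov's inequality would give
values of $\omega$ for which $T$ remains legible and
$\E|T\setminus T_A|\ge cNK$. The legible set $T\cup T_A$ would then exceed the
supremum.

\begin{lemma}\label{lem:stable}
Couple $(X_A,\zeta_A)$ with a copy $(X'_A,\zeta'_A)$ so that the pairs
$(u_i,u_i')$ are i.i.d., $\E|u_i\triangle u'_i|=o(K)$, and
$\max_{i<j}\E(\zeta_{ij}-\zeta'_{ij})^2=o(1)$. Then
$\E|T_A\triangle T'_A|=o(NK)$, where $T'_A=T_A(X'_A,\zeta'_A)$.
\end{lemma}

\begin{proof}
Changing the two columns one after the other gives
$\E(W_{ij}-W'_{ij})^2=o(1)$, so~\eqref{eq:close} applies. By~\eqref{eq:upper},
\[
 H(T'_A\mid\bar J'_A)\le H(T'_A\mid J'_A)+I(X'_A;J'_A\mid\bar J'_A)
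 +H(T'_A\mid X'_A)\le2\varepsilon N^2+o(N^2).
\]
As $\varepsilon$ is arbitrary, $H(T'_A\mid J_A)=o(N^2)$. Hence $T'_A\cap X_A$ is
legible. Now use~\eqref{eq:max}, together with $\E|X'_A\setminus X_A|=o(NK)$ and
$\E|T'_A|=\E|T_A|$.
\end{proof}

\begin{proposition}\label{prop:01}
The function $d$ is non-decreasing, and $d(a)\in\{0,1\}$ wherever it is
differentiable.
\end{proposition}

\begin{proof}
\emph{Symmetry.} Relabel the patterns and neurons uniformly at random, apply
$T_A$, and undo the relabelling. The result is legible and has the same expected
size as $T_A$. Let $f^A_{\mu i}$ be the probability that it contains $(\mu,i)$,
given $(X_A,\zeta_A)$. By~\eqref{eq:max},
\begin{equation}\label{eq:sym}
 \sum_{\mu,i}\E\bigl|f^A_{\mu i}-\one\{(\mu,i)\in T_A\}\bigr|=o(NK).
\end{equation}
Write $f=f^A_{11}$. Let $\E_1$ and $\|\cdot\|_q$ denote expectation and $L^q$
norm given $X_{11}=1$. The function $f\in[0,1]$ is invariant under relabellings
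that fix pattern~$1$ and neuron~$1$. All terms of~\eqref{eq:sym} can be averaged
using this symmetry, which gives
\begin{equation}\label{eq:bool}
 \E_1f\to d(a),\qquad \E_1f(1-f)\to0 .
\end{equation}
Let $1\in A'\subset A$ with $|A'|=a'N$. A set that is legible in $A'$ is legible
in $A$. So~\eqref{eq:max}, \eqref{eq:sym} and symmetry give
$\E_1(f^{A'}_{11}-f)_+\to0$. Thus $d$ is non-decreasing, and
\begin{equation}\label{eq:nest}
 \|f-f^{A'}_{11}\|_1\to d(a)-d(a').
\end{equation}

\emph{Low degree.} Expand $f$ in the orthonormal basis formed by products of
distinct $\xi_{\mu i}$, $(\mu,i)\neq(1,1)$, and of Hermite polynomials in the
$\zeta_{ij}/\nu$. Take any sequence $\varepsilon_N\to0$. Resample each entry of
$X_A$ with probability $\varepsilon_N$, and replace $\zeta_A$ by a Gaussian copy
with correlation $1-\varepsilon_N$. By Lemma~\ref{lem:stable}, \eqref{eq:sym}
and symmetry, this changes $f$ by $o(1)$ in $L^2$. Therefore
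$\sum_l(1-(1-\varepsilon_N)^l)\|f^{=l}\|_2^2\to0$, where $f^{=l}$ is the part of
degree $l$. It follows that
\begin{equation}\label{eq:lowdeg}
 \lim_{D\to\infty}\lim_N\|f^{>D}\|_2=0 .
\end{equation}
Indeed, otherwise $\|f^{>D_N}\|_2\ge c$ for some $D_N\to\infty$, and
$\varepsilon_N=1/D_N$ gives a contradiction.

\emph{The other neurons do not matter.} Suppose that $d$ is differentiable at
$a$. Fix integers $D$ and $r\ge2$. Cover $A\setminus\{1\}$ by $r+1$ subsets $B$
of size $aN/r$. For each of them, put
\[
 \nabla_Bf=f-\E_1[f\mid X_{A\setminus B},\zeta_{A\setminus B}],\qquad
 g=(\nabla_Bf)^{\le D}.
\]
Then $|\nabla_Bf|\le1$. By~\eqref{eq:nest}, $\|\nabla_Bf\|_1\le C/r+o(1)$, with
$C$ independent of $r$ and $D$.

The polynomial $g$ is invariant under permutations of $B$, of
$A\setminus(B\cup\{1\})$, and of the patterns $2,\dots,P$. Every variable
$\xi_{\mu i}$ has an orbit of size at least $cN$. Its influence $\iota_{\mu i}$
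is the sum of the squared coefficients of the terms of $g$ that contain it. The
influences sum to at most $D$, so each is $O(1/N)$.

Replace the $\xi_{\mu i}$ by standard Gaussians one at a time, as in~\cite{moo}.
At each stage, polynomials of degree at most $D$ satisfy
$\|\cdot\|_4\le(C/\rho)^D\|\cdot\|_2$, and at the end they satisfy
$\|\cdot\|_4\le3^{D/2}\|\cdot\|_2$~\cite{od}. Write $g=g_0+\xi_{\mu i}g_1$. One
replacement changes $\E_1g^4$ by at most
$C\rho^{-1}\E_1(|g_0g_1^3|+g_1^4)\le\rho^{-O(D)}\iota_{\mu i}^{3/2}$. The total
change is $\rho^{-O(D)}O(N^{-1/2})=o(1)$. Hence
\[
 \|g\|_2^2=\E_1[g\,\nabla_Bf]\le\|g\|_4\|\nabla_Bf\|_{4/3}
 \le3^{D/2}\|g\|_2\,(C/r)^{3/4}+o(1).
\]
Let $f_0=\E_1[f\mid u_1]$. Every basis term of $f-f_0$ appears in some
$\nabla_Bf$. So
\[
 \lim_N\|f-f_0\|_2^2\le\lim_N\|f^{>D}\|_2^2+(r+1)3^D(C/r)^{3/2}.
\]
Let $r\to\infty$ and then $D\to\infty$. By~\eqref{eq:lowdeg},
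$\|f-f_0\|_2\to0$.

\emph{The neuron itself does not matter.} By symmetry, $f_0$ is a function of
$|u_1|$. For each $i$, draw an independent Binomial$(P,\rho)$ size. Obtain $u'_i$
of that size by adding uniformly chosen elements to $u_i$ or deleting them from
it. Then $\E|u_i\triangle u'_i|=O(\sqrt K)$, and Lemma~\ref{lem:stable} applies
with $\zeta'=\zeta$. We may replace $f^A_{\mu i}$ by $X_{\mu i}f_0(|u_i|)$
in~\eqref{eq:sym}, so
\[
 \E\bigl[\,|u_1\cap u'_1|\cdot|f_0(|u_1|)-f_0(|u'_1|)|\,\bigr]=o(K).
\]
The two sizes are independent, and $|u_1\cap u'_1|/K\to1$ in probability. Thus
$f_0(|u_1|)$ converges in probability to a constant. This remains true given
$X_{11}=1$, which reweights the law of $|u_1|$ by $|u_1|/K$.
By~\eqref{eq:bool}, the constant is $d(a)$, and it equals $0$ or $1$.
\end{proof}

\subsection*{Patterns that are not legible act as Gaussian noise}

\begin{proposition}\label{prop:gauss}
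If $d(a)=0$, then $I(X_A;J_A)\ge\binom{|A|}2\cI-o(N^2)$.
\end{proposition}

\begin{proof}
\emph{Reduction to one neuron.} Quantise each weight, and then replace it by a
uniformly random symbol with a small fixed probability. In this proof, bars
denote the result. We can make $I(G;\bar Y)$ as close to $\cI$ as we wish, and
now $\bar Q_w(y)\ge c$ for all $w$ and $y$. We have
\[
 I(X_A;J_A)\ge I(X_A;\bar J_A)=\tbinom{|A|}2\bigl(I(G;\bar Y)+o(1)\bigr)
 -\KL\bigl(\mathrm{law}(\bar J_A)\,\big\|\,\bar Q^{\otimes\binom{|A|}2}\bigr).
\]
For $m<|A|$, let $\mathsf p$ be the conditional law of
$(\bar J_{i,m+1})_{i\le m}$ given $\bar J_{[m]}$. By the chain rule, it suffices
to prove
\begin{equation}\label{eq:row}
 \E\KL(\mathsf p\,\|\,\bar Q^{\otimes m})=o(N)
\end{equation}
uniformly in $m$. The estimates below hold along arbitrary sequences of the
indices $m$ and $j$, and so they are uniform. From now on, patterns and rows
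$\xi_\mu$ are restricted to $[m]$.

The function $\psi=\log(\mathsf p/\bar Q^{\otimes m})$ changes by at most $C$
when one symbol changes, since $\mathsf p$ is a mixture of products of the
$\bar Q_w$. For $w\in\mathbb R^m$, let $F(w)$ be the mean of $\psi$ under
$\bigotimes_i\bar Q_{w_i}$. This random function is determined by
$\bar J_{[m]}$, and
\begin{equation}\label{eq:lip}
 |F(w)-F(w')|\le C\sum_i|w_i-w'_i|\le C\sqrt N\,\|w-w'\|.
\end{equation}
Moreover, $F(w)$ is the Gaussian average of a function of $w+\zeta$ with bounded
differences. That function has variance at most $CN$, by the Efron--Stein
inequality. Its Hermite expansion gives tensors $\mathsf T_l(w)$ such that
\begin{equation}\label{eq:hermite}
 F(w+z)=F(w)+\sum_{l\ge1}
 \frac{\langle\mathsf T_l(w),z^{\otimes l}\rangle}{\nu^l\sqrt{l!}},\qquad
 \sum_{l\ge1}\|\mathsf T_l(w)\|^2\le CN .
\end{equation}
Norms of vectors, matrices and tensors in this proof are Euclidean.

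The left side of~\eqref{eq:row} equals $\E F(w)$, where
$w=(W_{i,m+1})_{i\le m}$. With $v_\mu=\xi_\mu/\sqrt K$, we have
$w=(1-\rho)^{-1/2}\sum_\mu(X_{\mu,m+1}-\rho)v_\mu$. Resize $u_{m+1}$ at random to
a set $S$ of exactly $K$ patterns. Then
$\E\|w-\sum_{\mu\in S}v_\mu\|^2=o(N)$. The set $S$ is independent of
$(X_{[m]},\bar J_{[m]})$, and the patterns are exchangeable given
$\bar J_{[m]}$. So by~\eqref{eq:lip},
\[
 \E F(w)=\E F(v_1+\dots+v_K)+o(N).
\]
For independent vectors $g_j\sim\mathcal N(0,I/K)$, we have
$\E F(g_1+\dots+g_K)=-\E\KL(\bar Q^{\otimes m}\|\mathsf p)\le0$. It remains to
replace the $v_j$ by the $g_j$ at a total cost of $o(N)$.

\emph{Removing predictable patterns.} For $j\le K$, let $\pi_j$ and $\E_j$ be the
law of $x_j$ and the expectation, given $(\bar J_{[m]},x_1,\dots,x_{j-1})$. By
exchangeability, $\pi_j$ is the conditional mean of the empirical law of
$x_j,\dots,x_P$. Fix a small $\delta>0$. Call $x$ \emph{exposed} at step $j$ if
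\[
 \pi_j\{x':|x'|\le4k,\ |x\cap x'|\ge\delta k\}\ge N^{-2}.
\]
We claim that $x_j$ is exposed with probability $o(1)$. Draw $N^3$ samples from
$\pi_j$, and replace those larger than $4k$ by the empty set. Form $T$ by
intersecting each $x_\mu$, $\mu\ge j$, with the sample that it overlaps most.
Specifying $x_1,\dots,x_{j-1}$ costs $O(KkL)=o(N^2)$ nats. Specifying the chosen
samples and their subsets costs $O(P(\log N+k))=o(N^2)$. So $T$ is legible, and
$d(a)=0$ gives $\E|T|=o(Pk)$. Each exposed $x_\mu$ contributes at least
$\delta k$ to $|T|$ with probability at least $1-e^{-N}$. All $\mu\ge j$ are
equally likely to be exposed, so the claim follows.

Put $\tilde v_j=v_j$ if $|x_j|\le4k$ and $x_j$ is not exposed at step $j$, and
$\tilde v_j=0$ otherwise. The expected number of deleted terms is $o(K)$. By
(P2), $\E\|\sum_{j\le K}(v_j-\tilde v_j)\|^2=o(N)$. So by~\eqref{eq:lip}, the
deletions cost $o(N)$.

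\emph{Lindeberg's replacement.} Apply~\eqref{eq:hermite} at the point
$\sum_{\mu<j}\tilde v_\mu+\sum_{j<\mu\le K}g_\mu$. By Cauchy--Schwarz, replacing
$\tilde v_j$ by $g_j$ costs at most $(CN\,\E\Lambda_j)^{1/2}$, where
\[
 \Lambda_j=\sum_{l\ge1}
 \frac{\|\E_j\tilde v_j^{\otimes l}-\E g_j^{\otimes l}\|^2}{\nu^{2l}\,l!}.
\]
There are $K\asymp N/L$ steps, so it suffices to show that
$\E\Lambda_j=o(L^2/N)$.

By (P2) and the description of $\pi_j$, we have $\E_jv_jv_j^\top\preceq(C/K)I$.
The term $l=1$ is therefore $O(1/K)=O(L/N)$. For $l=2$, Jensen's inequality gives
\[
 \E\|\E_jv_jv_j^\top-I/K\|^2\le\E\|v_1\|^4/(P-K)=O(L^2/P).
\]
The deleted part of this matrix is positive semi-definite. It has operator norm
at most $C/K$ and expected trace $o(L)$, so its expected squared norm is
$o(L/K)$. Both bounds are $o(L^2/N)$.

For $l\ge3$, draw $x,x'$ independently from $\pi_j$. Let $q$ be the inner product
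of the corresponding vectors $\tilde v$, so that
$\|\E_j\tilde v_j^{\otimes l}\|^2=\E_jq^l$. These terms contribute at most
$C\,\E[|q|^3e^{|q|/\nu^2}]$, plus the same expression for two Gaussian vectors,
which is $O(L^3N^{-3/2})$. From the definition of $\xi$,
\[
 |q|\le CL\bigl(|x\cap x'|/k+\rho\bigr).
\]
We distinguish three ranges of the overlap.
\begin{itemize}
\item If $|x\cap x'|\le k/L^2$, then $|q|\le C/L$. As $\E q^2\le CL/K$, the
contribution is $O(1/K)$.
\item The range $k/L^2<|x\cap x'|<\delta k$, with $q\ne0$, has probability
$O(L^2/P)$ by (P3). For small enough $\delta$, it contributes at most
$CL^5e^{C\delta L}/P=O(L^6\sqrt\rho/N)$.
\item If $|x\cap x'|\ge\delta k$ and $q\neq0$, then $x$ is not exposed. This has
probability at most $N^{-2}$, and contributes at most
$N^{-2}e^{CL}=N^{-2+o(1)}$.
\end{itemize}
All three are $o(L^2/N)$. This proves~\eqref{eq:row}.
\end{proof}

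\subsection*{Locating the threshold: Theorem~\ref{thm:rec}(a) and (c)}

We have $H(X_A)\sim aRN^2/2$. If $d(a)=1$, then $X_A\setminus T_A$ occupies an
expected fraction $o(\rho)$ of the entries. Its entropy is then $o(NKL)$, so
\begin{equation}\label{eq:all}
 H(X_A\mid J_A)=o(N^2).
\end{equation}
With~\eqref{eq:upper}, this forces $a\cI\ge R$. If $d(a)=0$,
Proposition~\ref{prop:gauss} forces $a\cI\le R$. A monotone function is
differentiable almost everywhere. Proposition~\ref{prop:01} therefore shows that,
on $(0,2)$, $d(a)=0$ for $a<R/\cI$ and $d(a)=1$ for $a>R/\cI$.

For $R<\cI$, part (a) is~\eqref{eq:all} at $a=1$. For $R\ge\cI$, it follows
from~\eqref{eq:upper} and from Proposition~\ref{prop:gauss} with $a\uparrow1$.

For (c), form $T$ by intersecting each pattern with its best match in
$\mathcal L$. Given the list, $T$ has entropy at most $P\cdot o(kL)=o(N^2)$. So
it is legible, and $d(1)=0$ gives $\E|T|=o(Pk)$. \qed

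\subsection*{From entropy to patterns: Theorem~\ref{thm:rec}(b)}

Let $R<\cI$, and fix $a$ with $\max(\frac12,R/\cI)<a<1$. Then~\eqref{eq:all} holds
for every set of $aN$ neurons. Primes now refer to the posterior sample. The
pairs $Z_i=(u_i,u'_i)$ are exchangeable, and their joint law is symmetric in $X$
and $X'$.

\paragraph{The two Hebbian matrices agree.} Cover $[N]$ by two sets of size $aN$.
By~\eqref{eq:all}, the synapses inside these sets determine $X$ up to $o(N^2)$
nats. There are $(1-a)^2N^2$ other synapses. By the chain rule, one of them
satisfies $I(X;J_{ij}\mid J_-)=o(1)$, where $J_-$ is some collection of other
weights. Choose $y_0$ so that $\gamma(w)=Q_w((y_0,\infty))$ is continuous and
strictly increasing. Pinsker's inequality gives
$\E\Var(\gamma(W_{ij})\mid J)\le\E\Var(\gamma(W_{ij})\mid J_-)\to0$. By tightness
and exchangeability,
\begin{equation}\label{eq:WW}
 W_{12}-W'_{12}\to0\quad\text{in probability.}
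\end{equation}

\paragraph{Conditioning on a few neurons.} Let
$e(m)=H(X'_{[m]}\mid X_{[m]})$. On $A=[aN]$, build quantised weights $\bar J$ and
$\bar J'$ from $X$ and $X'$, using the same fresh noise. By~\eqref{eq:WW},
\eqref{eq:close}, \eqref{eq:upper} and~\eqref{eq:all},
\[
 e(aN)\le H(\bar J'_A\mid\bar J_A)+H(X'_A\mid\bar J'_A)
 \le2\varepsilon N^2+o(N^2)
\]
for every $\varepsilon>0$. The function $e$ is non-negative, and its second
difference is $-I(Z_{m+1};Z_{m+2}\mid Z_1,\dots,Z_m)$. So it is concave, and
$e(aN)=o(N^2)$ implies $\max_{m\le N}e(m)=o(N^2)$.

Fix $\epsilon<\frac14$. By concavity, the increments of $e$ on
$[\epsilon N,2\epsilon N]$ are $o(N)$ in absolute value. Some $m$ in this range
therefore has second difference $o(1)$. With $\Pi=(Z_1,\dots,Z_m)$, we obtain
\begin{equation}\label{eq:pin}
 I(Z_{m+1};Z_{m+2}\mid\Pi)=o(1),\qquad
 I(u_{m+1};\Pi)\le\frac{e(m)}{N-m}=o(KL).
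\end{equation}
The second bound holds because the $u_i$, $i>m$, are independent of each other
and of $X_{[m]}$.

Write $Z_{m+1}=(u,u')$, and let $(\hat u,\hat u')$ be a conditionally independent
copy given $\Pi$. By Pinsker's inequality, substituting it for $Z_{m+2}$ changes
the law of $(\Pi,Z_{m+1},Z_{m+2})$ by $o(1)$ in total variation.

\paragraph{Removing the drift.} Let
$p_\mu=\Pr(u_\mu=1\mid\Pi,u_1,\dots,u_{\mu-1})$, where from here to the end of the
subsection Greek subscripts denote coordinates. Choose $\beta$ so that
$\log(\beta/\rho)$ tends to infinity, is $o(L)$, and is much larger than
$I(u;\Pi)/K$. This is possible by~\eqref{eq:pin}. Write $u=M+b+y$, with
\[
 M_\mu=(u_\mu-p_\mu)\one\{p_\mu\le\beta\},\qquad
 b_\mu=p_\mu\one\{p_\mu\le\beta\},\qquad
 y_\mu=u_\mu\one\{p_\mu>\beta\}.
\]
The expected binary divergences between $p_\mu$ and $\rho$ sum to $I(u;\Pi)$.
When $p_\mu>\beta$, the divergence is at least $p_\mu(\log(\beta/\rho)-1)$. Hence
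$\E|y|=o(K)$. Also $\E\sum_\mu b_\mu\le K$, so
\begin{equation}\label{eq:uM}
 \E\|u-M\|^2=o(K).
\end{equation}
Given $\Pi$, the $M_\mu$ are martingale differences. So $\E[MM^\top\mid\Pi]$ is
diagonal, with entries at most $\E[u_\mu\mid\Pi]$. By (P1) and the exchangeability
of the neurons $i>m$,
\begin{equation}\label{eq:white}
 \E[MM^\top\mid\Pi]\preceq(1+o(1))\rho I,
\end{equation}
outside an event of probability $N^{-\omega(1)}$. Define $M'$, $\hat M$ and
$\hat M'$ in the same way.

We claim that, in probability,
\begin{equation}\label{eq:drift}
 \frac{\langle u-\rho\one,\hat u-\rho\one\rangle-\langle M,\hat M\rangle}
 {\rho\sqrt P}\to0 .
\end{equation}
Put $r=b+y-\rho\one$. The numerator is
$\langle M,\hat r\rangle+\langle r,\hat u-\rho\one\rangle$.
By~\eqref{eq:uM} and~\eqref{eq:white}, the first term has second moment
$o(\rho K)=o(\rho^2P)$. In the second term, we may replace $\hat u$ by the tuning
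curve of neuron $m+2$, and then average over the neurons $i\ge m+2$. So it
suffices to show that $\|r\|_*\to0$ in probability, where
\[
 \|r\|_*=\frac1{N\sqrt K}\sum_{i\le N}\Bigl|\sum_\mu r_\mu\xi_{\mu i}\Bigr|.
\]
Given $s\in[2/\rho,P]$, apply Bernstein's inequality with a union bound over
$2^N$ choices of signs and at most $(eP/s)^s$ sets. W.h.p., all $S\subseteq[P]$
with $|S|\le s$ satisfy
\begin{equation}\label{eq:star}
 \|\one_S\|_*^2\le C\frac sK\Bigl(1+\frac sN\log\frac{eP}s\Bigr).
\end{equation}
Taking $s$ to be an arbitrarily small multiple of $K$ gives $\|y\|_*\to0$. Next,
fix $\lambda\ge1$. With probability at least $1-1/\lambda$, we have
$\sum_\mu b_\mu\le\lambda K$. In that case $b$ is a convex combination of vectors
$\beta\one_S$ with $|S|\le\lambda K/\beta$, and~\eqref{eq:star} gives
\[
 \|b\|_*^2\le C\lambda\beta+C\lambda^2\frac KN\log\frac{e\beta}{\rho}=o(1).
\]
The same bound applies to $\rho\one$. This proves~\eqref{eq:drift}.

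\paragraph{A nearly orthogonal matrix.} Define
\[
 \Gamma=\frac{\langle M,\hat M\rangle}{\rho\sqrt P},\qquad
 \Gamma'=\frac{\langle M',\hat M'\rangle}{\rho\sqrt P},\qquad
 \mathsf O=\rho^{-1}\E[MM'^\top\mid\Pi].
\]
By~\eqref{eq:drift} and~\eqref{eq:WW}, $(\Gamma,\Gamma')$ converges in law to
$(G,G)$. By~\eqref{eq:white}, both second moments are at most $1+o(1)$, so the
squares are uniformly integrable. Therefore
\[
 P^{-1}\E\|\mathsf O\|_F^2=\E[\Gamma\Gamma']\to1 .
\]
Equation~\eqref{eq:white} also gives $\|\mathsf O\|_{\rm op}\le1+o(1)$. So
$V=\mathsf O^\top M$ satisfies
$\E\|V-M'\|^2\le(2+o(1))K-2\rho\,\E\|\mathsf O\|_F^2=o(K)$.
By~\eqref{eq:uM}, $\E\|V-u'\|^2=o(K)$. Using $|z|^3\ge1+3(z-1)$ on the support of
$u'$, we get
\begin{equation}\label{eq:cube}
 \E\sum_\kappa|V_\kappa|^3\ge(1-o(1))K .
\end{equation}

\paragraph{It is close to a permutation.} Given $\Pi$,
$V_\kappa=\sum_\mu\mathsf O_{\mu\kappa}M_\mu$ is the final value of a martingale.
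Its partial sums have mean square at most $2\rho$. Its $\mu$th increment has
conditional variance at most $\beta\mathsf O_{\mu\kappa}^2$. Sum the inequality
\[
 |z+h|^3\le|z|^3+3z|z|h+3|z|h^2+|h|^3
\]
along the martingale. With $c_\kappa=\max_\mu|\mathsf O_{\mu\kappa}|$, this gives
\[
 \E[\,|V_\kappa|^3\mid\Pi]\le C\beta\sqrt\rho+(1+o(1))\rho\,c_\kappa .
\]
Since $\beta\sqrt\rho=o(\rho)$, \eqref{eq:cube} implies
$\E\sum_\kappa c_\kappa\ge(1-o(1))P$. As $c_\kappa\le1+o(1)$, the expected number
of columns with $c_\kappa\le0.9$ is $o(P)$. No row of $\mathsf O$ contains two
entries of modulus above $0.9$. So there is a permutation $\sigma$, depending
only on $\Pi$, with
$\E\sum_\kappa|\mathsf O_{\sigma(\kappa)\kappa}|\ge(1-o(1))P$. If
$s_\kappa=\pm1$ is the sign of that entry, then
\[
 \E\sum_\kappa(s_\kappa M_{\sigma(\kappa)}-M'_\kappa)^2
 \le2K-2\rho\,\E\sum_\kappa|\mathsf O_{\sigma(\kappa)\kappa}|=o(K).
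\]
By~\eqref{eq:uM}, we may replace $M,M'$ by $u,u'$. Their entries are $0$ or $1$,
so dropping the signs cannot increase the sum. Thus
$\E\sum_\kappa|u_{\sigma(\kappa)}-u'_\kappa|=o(K)$.

By exchangeability, the same $\sigma$ works for every neuron $i>m$. The first $m$
neurons contribute at most $2mK\le4\epsilon Pk$ errors in expectation. Letting
$\epsilon\to0$ completes the proof. \qed

\subsection*{Retrieval: Theorem~\ref{thm:ret}}

Rescale $\Phi$ so that $\Var Y=\frac12$, and put $\Theta=\sqrt{kL}$. The function
$\phi(w)=\E\Phi(w-\tau+\zeta)$ has bounded derivatives of each order at least one.
Given $X$, the variables $J_{ij}-\phi(W_{ij})$ are independent and uniformly
sub-Gaussian.

Let $\Delta_j=\E[\tilde J_{ij}\mid u_j]$, which is a centred function of $|u_j|$.
Given $u_j$, each term of $W_{ij}$ is centred and has variance at most $1/K$. By
Taylor's formula, changing one entry of $u_j$ changes $\Delta_j$ by $O(1/K)$.
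Hence
\begin{equation}\label{eq:Delta}
 |\Delta_j|\le\frac CK\Bigl(\bigl||u_j|-K\bigr|+\sqrt K\Bigr),\qquad
 \text{and w.h.p.}\quad\sum_{j\le N}\Delta_j^2\le CL .
\end{equation}

\begin{lemma}\label{lem:unif}
There are $C,\delta_0>0$ such that, for all fixed $0<\delta\le\delta_0$ and
$\gamma\ge\delta$, w.h.p.
\[
 |\one_B^\top\tilde J\one_E|\le C\gamma\sqrt\delta\,k\Theta
 \quad\text{for all $B,E$ with $|B|\le\gamma k$ and $|E|\le\delta k$.}
\]
\end{lemma}

\begin{proof}
Averaging over a random bipartition of the neurons reduces the claim to disjoint
$B$ and $E$, at the cost of a factor $4$. Write
\[
 \tilde J_{ij}=[J_{ij}-\phi(W_{ij})]
 +[\phi(W_{ij})-\E(\phi(W_{ij})\mid u_j)]+\Delta_j .
\]
The last term obeys the bound, by~\eqref{eq:Delta} and Cauchy--Schwarz. There are
at most $e^{3\gamma kL}$ pairs $(B,E)$. By Chernoff's bound, it suffices to show
that each of the other two sums has log moment generating function at most
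$C\gamma kL$ at $\pm\lambda$, where $\lambda=\sqrt{L/(\delta k)}$. For the first
sum, this is sub-Gaussianity.

For the second sum, condition on $X_E$. We may assume that this submatrix
satisfies (P2) and (P3). The sum then consists of $|B|$ independent centred copies
of $\Psi(u_i)=\sum_{j\in E}\phi(W_{ij})$. Let $\partial_\mu\Psi$ be the change in
$\Psi$ when $X_{\mu i}$ is flipped. Taylor's formula gives two bounds:
\begin{align}
 |\partial_\mu\Psi|&\le C\sqrt{L/k}\,\bigl(|x_\mu\cap E|+\rho|E|\bigr),
 \label{eq:d1}\\
 |\partial_\mu\Psi|&\le\frac C{\sqrt K}
 \Bigl|\sum_{j\in E}\phi'(W_{ij})\xi_{\mu j}\Bigr|
 +\frac CK\sum_{j\in E}\xi_{\mu j}^2 .\label{eq:d2}
\end{align}
We claim that, for every value of $u_i$,
\begin{equation}\label{eq:grad}
 \rho\sum_\mu(\partial_\mu\Psi)^2e^{\lambda|\partial_\mu\Psi|}\le C\delta k .
\end{equation}
By~\eqref{eq:d1} and (P3), the patterns with $|x_\mu\cap E|>k/L^2$ contribute at
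most $C\rho kL^3e^{C\sqrt\delta L}$. This is $o(k)$ if $\delta_0$ is small. For
the other patterns, $\lambda|\partial_\mu\Psi|\le1$ and
$\sum_{j\in E}\xi_{\mu j}^2\le2N/L^2$. By~\eqref{eq:d2} and (P2), they contribute
at most
\[
 C\rho\Bigl(\frac{P|E|}K+\frac N{L^2}\,\frac{P|E|}{K^2}\Bigr)\le C|E| .
\]
This proves~\eqref{eq:grad}.

For a function $f$ of independent Bernoulli$(\rho)$ bits, we have
\[
 \operatorname{Ent}(e^f)\le\rho\,\E\Bigl[e^f\sum_\mu(\partial_\mu f)^2
 e^{|\partial_\mu f|}\Bigr].
\]
This follows by tensorising the one-bit inequality
$\operatorname{Ent}(e^f)\le\operatorname{Cov}(f,e^f)$; compare~\cite{bl}. Herbst's
argument and~\eqref{eq:grad} now give
$\log\E e^{\pm\lambda(\Psi-\E\Psi)}\le C\delta k\lambda^2=CL$, as required.
\end{proof}

\begin{lemma}\label{lem:fields}
Let $z_*=\sqrt{\cC/R}$, and fix $z,\varepsilon>0$. W.h.p., all but $o(k)$ neurons
$i\in x_1$ satisfy $|h_i(x_1)/\Theta-z_*|\le\varepsilon$. W.h.p., the number of
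$i\notin x_1$ with $h_i(x_1)>z\Theta$ is $o(k)$ if $z>1$, and at least $k$ if
$z<1$.
\end{lemma}

\begin{proof}
Condition on $x_1$, with $|x_1|\sim k$. Call $i$ typical if
$||u_i|-K|\le L\sqrt K$. This fails with probability at most $2e^{-cL^2}=o(\rho)$.

Given a typical $u_i$, the field $h_i(x_1)$ is a sum of the i.i.d.\ terms
$\tilde J_{ij}$, $j\in x_1\setminus\{i\}$. Each $W_{ij}$ is a sum of independent
terms bounded by $N^{-1/2+o(1)}$, and has mean $o(1)$ and variance $1+o(1)$. So
$\tilde J_{ij}$ has variance $\frac12+o(1)$ and bounded third moment. By Taylor's
formula, its mean is
\[
 \Delta_i+\frac{\xi_{1i}\xi_{1j}}{\sqrt P}\bigl(\E\phi'(G)+o(1)\bigr)+O(1/K).
\]
Here $\E\phi'(G)=\E[GY]=\sqrt{\cC/2}$, and $k\Delta_i=o(\Theta)$
by~\eqref{eq:Delta}. Also $k/(\rho\sqrt P)\sim\sqrt{2/R}\,\Theta$. The field thus
has mean $(z_*X_{1i}+o(1))\Theta$ and variance $(\frac12+o(1))k$. Chebyshev's and
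Markov's inequalities give the first claim.

For typical $i\notin x_1$, the Berry--Esseen theorem gives
$\Pr(h_i(x_1)>z\Theta\mid u_i)=\rho^{z^2+o(1)}$, because its error $O(k^{-1/2})$
is smaller than every power of $\rho$. Markov's inequality settles the case $z>1$.

For $z<1$, condition on all $u_i$ with $i\notin x_1$. W.h.p., at least $N/2$ of
them are typical, and all pairs satisfy $|W_{ii'}|\le N^{1/10}$ by Bernstein's
inequality. Then $W_{ij}$ and $W_{i'j}$ have covariance $O(N^{-2/5})$. For typical
$i\ne i'$, Lindeberg's replacement shows that $\phi(W_{ij})$ and $\phi(W_{i'j})$
have covariance $O(N^{-2/5})$ too, and hence so do $J_{ij}$ and $J_{i'j}$. In two
dimensions, the Berry--Esseen error is $O(k^{-1/2})$ uniformly over convex
sets~\cite{bentkus}. So the indicators of $h_i(x_1)>z\Theta$ and
$h_{i'}(x_1)>z\Theta$ have covariance $O(N^{-2/5})$. The count over typical
neurons has mean $N\rho^{z^2+o(1)}\gg k$ and variance $O(N^{8/5})$. Chebyshev's
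inequality completes the proof.
\end{proof}

Write a state as $s=x_1+e$, where $e\in\{0,\pm1\}^N$ has support $E$. Splitting
$e$ by sign, Lemma~\ref{lem:unif} shows that w.h.p., for $|E|\le\delta k$ and
$|B|\le2k$,
\begin{equation}\label{eq:pert}
 |e^\top\tilde Je|\le C\delta^{3/2}k\Theta,\qquad
 |\one_B^\top\tilde Je|\le C\sqrt\delta\,k\Theta .
\end{equation}

\paragraph{Proof of (a).} We use an energy barrier, as Newman did for unbiased
patterns~\cite{newman}. Here $z_*>1$. Set $\theta=\frac12(1+z_*)\Theta$, and define
the margins $m_i=(2X_{1i}-1)(h_i(x_1)-\theta)$. By Lemma~\ref{lem:fields}, all but
$o(k)$ margins exceed $c\Theta$. Taking $B=x_1$ in~\eqref{eq:pert} shows that
$\sum_{i\in E}|m_i|\le C\sqrt\delta\,k\Theta$ whenever $|E|\le\delta k$. As
$\delta$ is arbitrary, the exceptional margins total $o(k\Theta)$. So for every $E$,
\begin{equation}\label{eq:margin}
 \sum_{i\in E}m_i\ge c|E|\Theta-o(k\Theta).
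\end{equation}

The energy $\mathcal H(s)=\theta|s|-\frac12s^\top\tilde Js$ never increases
under~\eqref{eq:dyn}. It strictly decreases when a neuron turns on, so every
trajectory reaches a fixed point. Moreover,
\[
 \mathcal H(s)-\mathcal H(x_1)=\sum_{i\in E}m_i-\tfrac12e^\top\tilde Je .
\]
For small $\delta_1$, this is at least $\frac12c\delta_1k\Theta$ when
$|E|=\delta_1k$, by~\eqref{eq:pert} and~\eqref{eq:margin}. It is at most
$C\sqrt\delta\,k\Theta$ when $|E|\le\delta k$. If $\delta$ is small enough,
trajectories that start within distance $\delta k$ therefore stay within
$\delta_1k$.

At a fixed point, $\sum_ie_i(h_i(s)-\theta)\ge0$, which means that
$\sum_{i\in E}m_i\le e^\top\tilde Je$. Fix $\varepsilon>0$, and
apply~\eqref{eq:pert} at finitely many dyadic scales. For
$\varepsilon k\le|E|\le\delta_1k$, it gives
$e^\top\tilde Je\le C\sqrt{\delta_1}|E|\Theta$. This
contradicts~\eqref{eq:margin} when $\delta_1$ is small, independently of
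$\varepsilon$. Hence $|E|=o(k)$. \qed

\paragraph{Proof of (b).} Now $z_*<1$. Choose $z_*<z_1<z_0<1$. By
Lemma~\ref{lem:fields}, w.h.p.\ there are $k/2$ neurons in $x_1$ with
$h_i(x_1)<z_1\Theta$, and $k/2$ outside $x_1$ with $h_i(x_1)>z_0\Theta$. Suppose
that $|E|\le\delta k\le k/4$, and remove $E$ from both groups.
By~\eqref{eq:pert}, passing from $x_1$ to $s$ changes the average field of each
group by at most $C\sqrt\delta\,\Theta$. For small $\delta$, some neuron that is
silent in $s$ then has a larger field than some active one. No threshold makes $s$
a fixed point. \qed

\subsection*{The rectified rule: Theorem~\ref{thm:relu}}

Let $U=(G+\zeta)/\sqrt{1+\nu^2}$. This variable is standard normal, and $Y$ is
proportional to $(U-t)_+$. Write $\varphi$ for the standard normal density, and
$\lambda=t+\eta=\varphi(t)/p$. Integration by parts gives $v=1-\lambda\eta$ and
$\E[U(U-t)_+]=p$. Hence
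\[
 \cC=\frac{p^2}{(1+\nu^2)V},\qquad V=\Var(U-t)_+=p\bigl(v+(1-p)\eta^2\bigr).
\]
The variable $G$ is a Gaussian observation of $U$ at signal-to-noise ratio
$\nu^{-2}$, and $\cI=I(U;G)-I(U;G\mid Y)$. At a small ratio $s$, an input of
variance $\sigma^2$ has mutual information $s\sigma^2/2+o(s)$~\cite{gsv}. Apply
this to $U$, and to $U$ given $U\le t$. As $\nu\to\infty$, it yields
\[
 \cI\sim\frac{F}{2\nu^2},\qquad
 F=\Var\E[U\mid Y]=p\Bigl(v+\frac{\lambda^2}{1-p}\Bigr).
\]
The quantity $F/\nu^2$ is the inverse effective noise of~\cite{goldt}, evaluated
at $\tau/\nu=t$. Now
\[
 \frac{FV}{p^2}=(v+\lambda\eta)^2+\frac{v\,(\lambda-(1-p)\eta)^2}{1-p}=1+\chi,
\]
which gives the limit in~\eqref{eq:ratio}.

It remains to show that $\chi<1$. Sampford's inequality~\cite{sampford} states that
$\lambda>(3t+\sqrt{t^2+8})/4$. It implies $v<\eta^2$ and $\eta>1/(t+\sqrt2)$. Since
$v>0$ gives $\lambda\eta<1$, we obtain $v<\lambda^{-2}$. So it suffices to prove
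$t+p\eta\le\lambda\sqrt{1-p}$, which rearranges to
\[
 \varphi(t)/\eta\le(1-p)\bigl(1+\sqrt{1-p}\bigr).
\]
The left side is at most
$(t+\sqrt2)\varphi(t)\le\varphi(1)+\sqrt2\,\varphi(0)<0.81$. The right side exceeds
$0.85$ for $p\le\frac12$. Thus $\chi<1$. As $p\to0$, the variable $t(U-t)$ given
$U>t$ converges with all its moments to a standard exponential, so $\chi\to1$.

Finally, let $\nu\to0$. Mutual information is lower semicontinuous, and
$I(G;(G-t)_+)=\infty$. So $\cI\to\infty$, whereas $\cC\le1$. \qed

\end{document}
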